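# Optimal Block Decorrelation of Evolutionary Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how nearly a linear transform, fixed before the spectrum is known, can reduce a multichannel evolutionary process to independent blocks. The process is real, Gaussian and cyclic, with $d\ge2$ channels and $n$ samples. Its amplitude is smooth and invertible, with periods $\tau$ in time and $\lambda_F$ in frequency. We take $n$, $\tau$ and $1/\lambda_F$ to be powers of two, and $N=\tau\lambda_F$ to be large. The loss is the least Kullback–Leibler error of a likelihood that treats the blocks as independent. Over all invertible real transforms with blocks of at most $b$ coefficients, $2d\le b\le N/2$, the minimax loss has the exact order
$$\frac nN\,\frac{\log N}{\log b}.$$
This order holds on every small ball about every such amplitude, and it is attained by a Gabor transform followed by nested box averages. The logarithm is caused by the phase between the channels: for real spectral matrices, local cosine blocks have loss $O(n/(N\sqrt b))$. Thus, when $\tau=n$ and $\lambda_F=1$, growing blocks give an asymptotically exact likelihood for one channel, while for two channels no transform with $b\le n/2$ does so uniformly. The proof rests on a Balian–Low theorem for decompositions into subspaces.

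## I. Introduction

Up to edge effects, the Fourier transform splits every stationary Gaussian series into independent pieces. One transform serves for all spectra and for any number of channels. The Whittle likelihood and the regression treatment of the log-periodogram both rest on this fact. We ask what replaces it for the evolutionary processes of Priestley (1965).

Riedel (1993) estimates an evolutionary spectrum by smoothing complex demodulates on a time-frequency lattice. He identifies $N=\tau\lambda_F$ as the expansion parameter and shows that the best taper leaves a bias of order $1/N$. He also treats the demodulates as nearly independent when the lattice has no overlap. He closes by proposing multiresolution transforms as an improvement, and his appendix carries the method over to coherence and phase. Behind these choices lies one question: *how nearly independent can the coefficients of an evolutionary process be made, and by which transform?*

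We answer this question up to constant factors for cyclic Gaussian processes with two or more channels and smooth periodic amplitudes. Every invertible real transform is allowed. The coefficients may be grouped into blocks of size $b$, inside which the dependence is modeled exactly. Gabor, Wilson, wavelet and wavelet packet bases are all included, with or without a fixed prewhitening filter. For $2d\le b\le N/2$, the least worst-case loss is of order $(n/N)\log N/\log b$.

Enlarging the blocks therefore helps only through $\log b$. Without phase, the loss falls at least as fast as $b^{-1/2}$. The transform that we construct to attain the bound is a multiresolution transform, but its averaging is applied to the demodulates and not to the series.

Particular transforms have been studied at length. Dahlhaus (1997) uses a Whittle likelihood built from time segments. Mallat, Papanicolaou & Zhang (1998) approximately diagonalize locally stationary covariances in local cosine bases. Johnson, Chatziioannou & Rosati (2026) optimize the tiling of a Wilson basis and study its coarse-graining. We know of no earlier lower bound on the loss that covers all linear transforms and growing blocks.

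The closest lower bounds are Balian–Low theorems. Nitzan & Olsen (2019) prove that the least time-frequency spread of an orthonormal Gabor basis of $\mathbb C^n$ has order $\log n$. The preprint arXiv:2612.43835 finds the sharp logarithmic growth of a truncated spread for periodic orthonormal bases of $L^2(\mathbb R)$ with finitely many pulses per period. These results concern single basis vectors, which is the case $b=1$. They leave our question open for three reasons:

- Real Wilson bases avoid the obstruction (Daubechies, Jaffard & Journé (1991)).
- A decorrelating transform need not be orthogonal.
- A block can absorb poorly localized vectors, and it is this effect that produces the divisor $\log b$.

Our lower bound starts from the winding number which Kazhdan (1982) and Exel & Loring (1989) attach to almost commuting unitary matrices, such as the pair of Voiculescu (1983). The idea of collecting a fixed cost from each scale is also used by Nitzan and Olsen. The additional step here is to show that one block can carry the winding over only a limited range of scales.

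Section II defines the loss and states the results. Section III converts the loss into a distance from block diagonal matrices. Section IV bounds this distance from below, and Section V constructs a transform that attains the bound. Section VI completes the proof of the main theorem, and Section VII discusses its scope. The appendix treats spectra without phase.

## II. Block Transforms of Evolutionary Processes

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms. Let $n$, $\tau$ and $h=1/\lambda_F$ be powers of two with $h\le\tau\le n$, and put $N=\tau\lambda_F$. Time is taken modulo $n$. In this cyclic model the stationary Whittle likelihood is exact, so all of the loss comes from the evolution. Remark B treats the ends of a noncyclic record.

An *amplitude* is a function $A(u,v)=\sum_{k\in\mathbb Z^2}\hat A_k e^{2\pi i(k_1u+k_2v)}$, with values in the complex $d\times d$ matrices, such that
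$$A(u,-v)=\overline{A(u,v)},\qquad \|A\|_*\equiv\sum_k(1+|k|)^2\|\hat A_k\|<\infty .$$
The norm $\|\cdot\|_*$ is submultiplicative. We call $A$ *regular* if also $\|A^{-1}\|_*<\infty$. Every $C^4$ amplitude with invertible values is regular. The process is
$$x_t=n^{-1/2}\sum_f A(t/\tau,f/\lambda_F)\,e^{2\pi ift}Z_f .\tag{2.1}$$
Here $f$ runs over the Fourier frequencies, and $Z$ is the unitary Fourier transform of a standard real Gaussian white noise with $d$ channels. The evolutionary spectral matrix is $S=AA^*$.

Define a modulation and a shift on $\mathbb C^n$:
$$(Ux)_t=e^{2\pi it/\tau}x_t,\qquad (Vx)_t=x_{t+h},\qquad VU=\zeta UV,\quad \zeta=e^{2\pi i/N}.\tag{2.2}$$
Equation 2.1 applies the real matrix $\mathrm{Op}(A)=\sum_kU^{k_1}V^{k_2}\otimes\hat A_k$ to the white noise. The covariance is therefore $\Sigma_A=\mathrm{Op}(A)\mathrm{Op}(A)^*$. Clearly $\|\mathrm{Op}(A)\|\le\|A\|_*$. Reordering the powers of $U$ and $V$ term by term gives, in operator norm,
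$$\mathrm{Op}(A)\mathrm{Op}(B)=\mathrm{Op}(AB)+O\!\left(\frac{\|A\|_*\|B\|_*}N\right),\qquad \mathrm{Op}(A)^*=\mathrm{Op}(A^*)+O\!\left(\frac{\|A\|_*}N\right).\tag{2.3}$$
In particular, if $A$ is regular and $N$ is large, then $\mathrm{Op}(A)$ has a bounded inverse.

A *$b$-block transform* is an invertible real matrix $T$ of order $dn$, together with a partition of its rows into groups $T_\beta$ of at most $b$ rows. Its loss at the covariance $\Sigma$ is
$$\mathcal L(T,\Sigma)=\tfrac12\Big[\sum_\beta\log\det(T_\beta\Sigma T_\beta^{\mathsf T})-\log\det(T\Sigma T^{\mathsf T})\Big].\tag{2.4}$$
This is the Kullback–Leibler divergence from the law of $Tx$ to the product of the laws of the blocks $T_\beta x$. No law with independent blocks has a smaller divergence. Thus *Eq. 2.4 is the error of the best block Whittle likelihood based on $T$*. For $b=1$ it is the joint diagonalization criterion used by Pham & Cardoso (2001). Put
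$$\Lambda=\frac nN\,\frac{\log N}{\log 2b}.$$

**Theorem 1.** *Let $d\ge2$ and let $A_0$ be regular. There are positive constants $c,C,N_0$, depending only on $d$ and $A_0$, such that for $N\ge N_0$, $2d\le b\le N/2$ and $0<\varepsilon\le1/4$,*
$$c\,\varepsilon^2\Lambda\ \le\ \inf_T\ \sup_{\|B\|_*\le1}\mathcal L\big(T,\Sigma_{A_0(I+\varepsilon B)}\big)\ \le\ C\varepsilon^2\Lambda .\tag{2.5}$$
*The infimum is over all $b$-block transforms, and the supremum is over amplitudes $B$. Moreover, one orthogonal $b$-block transform, depending only on $n,\tau,\lambda_F,b,d$, has $\mathcal L(T,\Sigma_A)=O(\Lambda)$ for every regular $A$.*

**Theorem 2.** *Let $d\ge1$ and $d\le b\le N/2$. One orthogonal $b$-block transform has $\mathcal L(T,\Sigma_A)=O\big(n/(N\sqrt b)\big)$ for every regular $A$ whose spectral matrix is real. This includes every regular amplitude with one channel.*

In both $O$-statements, the constant and the required size of $N$ depend only on $d$, $\|A\|_*$ and $\|A^{-1}\|_*$. Theorem 2 quantifies the familiar local cosine approximation and is included for contrast.

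**Corollary.** *Let $\tau=n\to\infty$, $\lambda_F=1$ and $2d\le b\le n/2$.*

*(i) Let $A$ be regular with $S$ real, and let $b\to\infty$. For the transform of Theorem 2, the total variation distance between the law of $Tx$ and the product of its block marginals tends to zero.*

*(ii) Let $d\ge2$, and fix $A_0$ and $\varepsilon$. The minimax loss in Eq. 2.5 is bounded if and only if $\liminf\log b/\log n>0$. For any sequence of $b$-block transforms, there are amplitudes in the class for which the law of $Tx$ stays a positive total variation distance from all centered Gaussian laws with independent blocks. This distance tends to one if $\log b/\log n\to0$.*

Theorem 1 follows from an uncertainty principle for subspaces. A *$b$-decomposition* is a family of mutually orthogonal projections $P_\beta$ of rank at most $b$ which sum to the identity. Put
$$\delta(X)=\Big\|X-\sum_\beta P_\beta XP_\beta\Big\|_2 .$$
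This is the Hilbert–Schmidt distance from $X$ to the algebra of block diagonal matrices.

**Theorem 3.** *Let $1\le b\le N/2$.*

*(a) Let $U,V$ be any unitary matrices of order $mN$, with $m$ a positive integer, such that $VU=\zeta UV$. Every $b$-decomposition satisfies*
$$\delta(U)^2+\delta(V)^2\ \ge\ \frac m{450}\,\frac{\log N}{\log 2b}.$$

*(b) For the matrices of Eq. 2.2 and $N\ge16$, some $b$-decomposition of $\mathbb C^n$ has $\delta(U)^2+\delta(V)^2\le C\Lambda$, where $C$ is absolute. Its subspaces are permuted by complex conjugation.*

## III. Loss and Distance from Block Diagonal Form

The seminorm $\delta$ satisfies
$$\delta(X^*)=\delta(X),\qquad \delta(XY)\le\|X\|\,\delta(Y)+\delta(X)\,\|Y\|.\tag{3.1}$$
To obtain the product rule, compare $XY$ with the product of the block diagonal parts of $X$ and $Y$. Taking the block diagonal part does not increase the operator norm.

**Lemma.** *(i) Let $T$ be orthogonal, let $P_\beta=T_\beta^{\mathsf T}T_\beta$, and let $\Sigma$ have its eigenvalues in $[1/\rho,\rho]$. Then $\mathcal L(T,\Sigma)\le\frac12\rho^4\delta(\Sigma)^2$.*

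*(ii) For every $b$-block transform $T$ there is a $b$-decomposition such that*
$$\delta(\Sigma)\le5\big[\mathcal L(T,I)^{1/2}+\mathcal L(T,\Sigma)^{1/2}\big]$$
*for all $\Sigma$ with eigenvalues in $[1/2,3/2]$.*

*Proof.* (i) Let $\Delta=\sum P_\beta\Sigma P_\beta$, and let $y_i$ be the eigenvalues of $\Delta^{-1/2}\Sigma\Delta^{-1/2}$. Then $2\mathcal L=\sum(y_i-1-\log y_i)\le\sum(y_i-1)^2/y_i$. We have $y_i\ge\rho^{-2}$ and $\sum(y_i-1)^2\le\rho^2\delta(\Sigma)^2$, which gives the claim.

(ii) Let $M$ be an invertible matrix of order $dn$ with $\operatorname{tr}MM^{\mathsf T}=dn$. Let $s_i$ be its singular values and $O_M$ its orthogonal polar factor. Then
$$-\log\det MM^{\mathsf T}=\sum(s_i^2-1-2\log s_i)\ge\sum(s_i-1)^2=\|M-O_M\|_2^2.\tag{3.2}$$
An invertible change of coordinates inside a block leaves Eq. 2.4 unchanged, so we may assume $T_\beta T_\beta^{\mathsf T}=I$. Equation 3.2 then gives $\|T-O_T\|_2^2\le2\mathcal L(T,I)$.

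Let $\Delta$ be block diagonal with blocks $T_\beta\Sigma T_\beta^{\mathsf T}$. Its eigenvalues lie in $[1/2,3/2]$. For $M=\Delta^{-1/2}T\Sigma^{1/2}$, Eq. 3.2 gives $\|M-O_M\|_2^2\le2\mathcal L(T,\Sigma)$. Hence
$$\|O_T\Sigma^{1/2}-\Delta^{1/2}O_M\|_2\le\sqrt3\,\big[\mathcal L(T,I)^{1/2}+\mathcal L(T,\Sigma)^{1/2}\big].$$
Both matrices on the left have operator norm at most $\sqrt{3/2}$. Multiplying each by its transpose bounds $\|O_T\Sigma O_T^{\mathsf T}-\Delta\|_2$ by $\sqrt{18}$ times the bracket. The row groups of $O_T$, which do not depend on $\Sigma$, give the decomposition. ∎

## IV. Winding Numbers and the Lower Bound

We prove Theorem 3(a). Put
$$e_\beta=\|(1-P_\beta)UP_\beta\|_2^2+\|(1-P_\beta)VP_\beta\|_2^2,\qquad \mathcal D=\sum_\beta e_\beta=\delta(U)^2+\delta(V)^2 .$$
For a positive integer $q$, the loop $V^qU^qV^{-q}U^{-q}$ equals $\zeta^{q^2}I$. We compare it with the same loop formed from block diagonal unitary matrices. Throughout, $q^2b\le N/2$.

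*The winding of one block.* Fix $P=P_\beta$, and let $U_P,V_P$ be the compressions of $U,V$ to its range. Choose unitary polar factors $u_\beta,v_\beta$. Since $|U_P|\le1$,
$$\|U_P-u_\beta\|_2^2\le\|U_P-u_\beta\|_1=\operatorname{tr}(1-|U_P|)\le\operatorname{tr}(1-|U_P|^2)=\|(1-P)UP\|_2^2,\tag{4.1}$$
and similarly for $V$. Unitarity also gives $\|PU(1-P)\|_2=\|(1-P)UP\|_2$. The identity
$$V_PU_P-\zeta U_PV_P=\zeta PU(1-P)VP-PV(1-P)UP$$
then shows that the left side has trace norm at most $e_\beta$. With Eq. 4.1, we obtain $\|v_\beta u_\beta-\zeta u_\beta v_\beta\|_1\le3e_\beta$.

Write
$$\zeta^{-q^2}v_\beta^qu_\beta^qv_\beta^{-q}u_\beta^{-q}=e^{i\Gamma_\beta},$$
where $\Gamma_\beta$ is Hermitian with eigenvalues in $[-\pi,\pi]$. Moving $v_\beta^q$ past $u_\beta^q$ takes $q^2$ exchanges, so $\|e^{i\Gamma_\beta}-1\|_1\le3q^2e_\beta$. Therefore $\|\Gamma_\beta\|_1\le\min(\frac{3\pi}2q^2e_\beta,\ \pi b)$.

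A commutator has determinant one, so
$$w_\beta=\frac{\operatorname{tr}\Gamma_\beta}{2\pi}+\frac{q^2\operatorname{rank}P_\beta}N$$
is an integer. It satisfies $|w_\beta|\le\min(\frac34q^2e_\beta,\frac b2)+\frac12$, and hence vanishes when $q^2e_\beta<1/2$. Thus
$$|w_\beta|\le2\min(q^2e_\beta,\,b)\ \mathbf 1\{q^2e_\beta\ge1/2\}.\tag{4.2}$$
*A block contributes nothing to small loops, and its contribution to large loops is capped by its dimension.*

*The winding that the blocks do not carry.* Write $U=(\bigoplus u_\beta)e^{iH_U}$ and $V=(\bigoplus v_\beta)e^{iH_V}$, where $H_U,H_V$ are Hermitian with eigenvalues in $[-\pi,\pi]$. By Eq. 4.1, $\|U-\bigoplus u_\beta\|_2^2\le2\delta(U)^2$, and so $\|H_U\|_2^2\le\frac{\pi^2}2\delta(U)^2$. The same holds for $V$.

Let $s_r$ be the sum of the $r$th largest singular values of $H_U$ and $H_V$. Then
$$\sum_rs_r^2\le\pi^2\mathcal D.\tag{4.3}$$
For $0\le\sigma\le1$, put $U_\sigma=(\bigoplus u_\beta)e^{i\sigma H_U}$, define $V_\sigma$ likewise, and set
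$$Y(\sigma)=\zeta^{-q^2}V_\sigma^qU_\sigma^qV_\sigma^{-q}U_\sigma^{-q}.$$
This unitary path has constant determinant and runs from $\bigoplus e^{i\Gamma_\beta}$ to $I$. Its derivative is $iG(\sigma)Y(\sigma)$, where $G$ is a sum of $2q$ unitary conjugates of $\pm H_U$ and $2q$ unitary conjugates of $\pm H_V$.

By Rellich's theorem, an analytic family of Hermitian matrices has analytic eigenvalues and orthonormal eigenvectors (Kato (1976), Ch. II, §6). We apply it locally to a Cayley transform of $Y$. This gives continuous, piecewise analytic eigenphases $\theta_r(\sigma)$, which start at the eigenvalues of $\bigoplus\Gamma_\beta$. They satisfy $\theta_r'=\langle y_r,Gy_r\rangle$, where the $y_r(\sigma)$ are orthonormal eigenvectors.

At the end of the path, $\theta_r(1)=-2\pi\nu_r$ for integers $\nu_r$. The sum of the phases is constant, so
$$\sum_r\nu_r=mq^2-\sum_\beta w_\beta .\tag{4.4}$$

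Suppose that $\sum|w_\beta|<mq^2/2$. By Eq. 4.4, we can choose a set $\mathcal I$ of at most $mq^2$ indices, each with $\nu_r\ge1$, such that $\sum_{\mathcal I}\nu_r\ge mq^2/2$. For these indices, $\theta_r(0)-\theta_r(1)\ge2\pi\nu_r-\pi\ge\pi\nu_r$.

For any $k$ orthonormal vectors, the sum of $|\langle y_r,Hy_r\rangle|$ is at most the sum of the $k$ largest singular values of $H$. Integrating $\sum_{\mathcal I}\theta_r'$ therefore gives
$$\frac\pi2\,mq^2\le2q\sum_{r\le mq^2}s_r .$$
If instead $\sum|w_\beta|\ge mq^2/2$, we use Eq. 4.2. In either case,
$$m\le4\sum_\beta\min\!\Big(e_\beta,\frac b{q^2}\Big)\mathbf 1\{q^2e_\beta\ge1/2\}+\frac2q\sum_{r\le mq^2}s_r .\tag{4.5}$$

*Summation over scales.* Take $q_j=(2b)^j$ for $0\le j<J$, where $J$ is the number of integers $j\ge0$ with $(2b)^{2j+1}\le N$. Then $J\ge1$, and $3J\ge2J+1>\log N/\log2b$. We add the inequalities of Eq. 4.5 for these values of $q$.

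Fix $\beta$, and let $j_0$ be the first index at which its indicator is nonzero. That term is at most $e_\beta$. For $j>j_0$, we have $b/q_j^2\le2b\,e_\beta(4b^2)^{-(j-j_0)}$. Thus block $\beta$ contributes at most $2e_\beta$ to the sum over $j$, and the first terms of Eq. 4.5 add to at most $8\mathcal D$.

The second terms add to $2\sum_r\alpha_rs_r$, where $\alpha_r=\sum_jq_j^{-1}\mathbf 1\{r\le mq_j^2\}$. We have
$$\sum_r\alpha_r^2=m\sum_{j,j'}(2b)^{-|j-j'|}\le3mJ .$$
The Cauchy–Schwarz inequality and Eq. 4.3 now give
$$mJ\le8\mathcal D+2\pi\sqrt{3mJ\,\mathcal D}.$$
This fails if $\mathcal D<mJ/150$, and Theorem 3(a) follows. ∎

## V. Multiresolution Demodulation

We prove Theorem 3(b). Constants in this section are absolute. Let $K$ be the power of two with $K^2\le N\le2K^2$, and let $a=hK$. The time step $a$ is of order $\sqrt{\tau/\lambda_F}$, which is Riedel's taper length. Both $a$ and $n/a$ are multiples of $K$.

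*First stage: an orthonormal Gabor basis.* The Zak transform is
$$\mathcal Zx(s,\omega)=(a/n)^{1/2}\sum_{k\bmod n/a}x_{a(s+k)}e^{-2\pi ik\omega},\qquad s\in\tfrac1a\mathbb Z,\quad\omega\in\tfrac an\mathbb Z .$$
It is periodic in $\omega$, and it is multiplied by $e^{2\pi i\omega}$ when $s$ increases by one. It maps $\mathbb C^n$ unitarily onto the functions on the $n$ grid points of a unit square. The grid has mesh at most $1/K$ in each direction.

We orthonormalize a Gaussian by keeping the phase of its Zak transform, as in Jensen, Høholdt & Justesen (1988). Put
$$\Theta(s,\omega)=\sum_{k\in\mathbb Z}e^{-\pi(s+k-1/2)^2+i\pi(s+k)}e^{-2\pi ik\omega}.$$
Up to a smooth nonvanishing factor, this is $\sum_ke^{-\pi k^2}y^k$ with $y=-e^{\pi-2\pi(s+i\omega)}$. By Jacobi's triple product, the latter is a holomorphic function of $s+i\omega$ whose zeros are simple and occur exactly at $(s,\omega)\in\mathbb Z^2$.

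Let $\phi=\Theta/|\Theta|$, with $\phi=1$ at the zeros. Then $\phi$ has the periodicities of a Zak transform, and $\overline{\phi(s,-\omega)}=e^{-2\pi is}\phi(s,\omega)$. Write $\xi=(s,\omega)$, and let $|\xi|$ be the distance to $\mathbb Z^2$. For $|s|,|\omega|\le3/4$, the first and second derivatives of $\phi$ are $O(|\xi|^{-1})$ and $O(|\xi|^{-2})$.

For $p=(p_1,p_2)$ in the lattice $\mathbb Z_{n/a}\times\mathbb Z_a$, define $g_p$ by
$$\mathcal Zg_p=n^{-1/2}\phi(s,\omega)\,e^{2\pi i(p_2s-p_1\omega)}.$$
These vectors are time-frequency shifts of one taper. They form an orthonormal basis, and
$$\overline{g_{(p_1,p_2)}}=g_{(p_1,-1-p_2)}.\tag{5.1}$$

Directly from the definition,
$$\mathcal Z(Ux)(s,\omega)=e^{2\pi isK/N}\mathcal Zx(s,\omega-K/N),\qquad\mathcal Z(Vx)(s,\omega)=\mathcal Zx(s+1/K,\omega).$$
Hence, in the basis $g_p$, each of $U$ and $V$ has the form $\Psi D$. The matrix $D$ is diagonal, with entries $e^{2\pi ip_1K/N}$ for $U$ and $e^{2\pi ip_2/K}$ for $V$. The matrix $\Psi$ is a unitary convolution on the lattice. Its Fourier multiplier is the periodic function
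$$\psi=e^{2\pi isK/N}\,\frac{\phi(s,\omega-K/N)}{\phi(s,\omega)}\quad\text{for }U,\qquad \psi=\frac{\phi(s+1/K,\omega)}{\phi(s,\omega)}\quad\text{for }V.$$
The derivative bounds on $\phi$ give
$$|\psi-1|\le\frac C{K|\xi|},\qquad|\nabla\psi|\le\frac C{K|\xi|^2}\qquad\text{for }|\xi|\ge2/K.\tag{5.2}$$

We split the multiplier into dyadic pieces. Let $\eta$ be a Lipschitz cutoff equal to one on $[0,4]$ and zero on $[8,\infty)$. For $\ell=1,2,4,\dots,K/2$, put
$$\psi_\ell=\big[\eta(\ell|\xi|)-\eta(2\ell|\xi|)\big](\psi-1),\qquad\text{and put}\quad\psi_K=\eta(K|\xi|)(\psi-1).$$
Then $\psi-1=\sum_\ell\psi_\ell$. Each $\psi_\ell$ is $O(\ell/K)$ and is supported in $|\xi|\le8/\ell$, a set containing $O(n/\ell^2)$ grid points. For $\ell<K$, it also vanishes on $|\xi|\le2/\ell$ and has Lipschitz constant $O(\ell^2/K)$. The corresponding convolutions satisfy
$$\|\Psi_\ell\|_2\le C\sqrt n/K.\tag{5.3}$$

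*Second stage: box averages at one scale.* Let $R\le K$ be a power of two, and tile the lattice by the standard $R\times R$ boxes. Let $M_R$ be the projection that averages over each box. Decompose the coefficient space into the range of $M_R$ and, for each box, the arrays supported in that box with sum zero. Let $\delta_R$ be the associated seminorm. We claim that
$$\delta_R(U)+\delta_R(V)\le C\sqrt n/K\qquad\text{uniformly in }R.\tag{5.4}$$
The estimates resemble those for singular kernels in wavelet bases (Beylkin, Coifman & Rokhlin (1991)).

The matrix $D$ is within $CR/K$, in operator norm, of a diagonal matrix that is constant on each box. Its only off-block parts are $M_RD(1-M_R)$ and $(1-M_R)DM_R$. Since $\|M_R\|_2=\sqrt n/R$, we get $\delta_R(D)\le C\sqrt n/K$.

The eigenvectors of $\Psi_\ell$ are the unit plane waves $\chi_\xi$ on the lattice. Comparing a plane wave with a constant on each box, and summing a geometric series, gives
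$$\|(1-M_R)\chi_\xi\|\le CR|\xi|,\qquad\|M_R\chi_\xi\|\le\frac C{R|\xi|}.\tag{5.5}$$

If $\ell\ge R$, we approximate $\Psi_\ell$ by $M_R\Psi_\ell M_R$. Equations 5.3 and 5.5 give
$$\delta_R(\Psi_\ell)\le C\,(R/\ell)\,\sqrt n/K.$$

If $\ell<R$, we first approximate $\Psi_\ell$ by $(1-M_R)\Psi_\ell(1-M_R)$. By the same equations, the error is at most $C(\ell/R)\sqrt n/K$. It remains to remove the entries of $\Psi_\ell$ that join different boxes, an operation which commutes with multiplication by $M_R$.

Let $c(y)$ be the kernel of $\Psi_\ell$, with the coordinates of $y$ taken as least absolute residues. Parseval's identity, applied to $\psi_\ell$ and to its one-step differences, gives
$$\sum|c(y)|^2\le CK^{-2},\qquad\sum|y|^2|c(y)|^2\le C\ell^2K^{-2}.$$
At most $n(|y_1|+|y_2|)/R$ of the pairs $(p,p+y)$ lie in different boxes. By Cauchy–Schwarz, the entries removed have total square at most $C(\ell/R)\,n/K^2$. Thus
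$$\delta_R(\Psi_\ell)\le C\,(\ell/R)^{1/2}\sqrt n/K.$$

The two bounds sum geometrically over $\ell$, so $\delta_R(\Psi)\le C\sqrt n/K$. Equation 3.1 now proves Eq. 5.4.

*Combining the scales.* Suppose $b\ge4$, and let $r$ be the largest power of two with $r^2\le b$. Put $R_j=\min(r^j,K)$ for $0\le j\le J=\lceil\log K/\log r\rceil$.

The projections of the decompositions at scales $R_1,\dots,R_J$ commute. Their common refinement consists of the range of $M_K$ and one subspace for each box of side $R_j$, $1\le j\le J$. This subspace contains the arrays that are supported in the box, constant on its subboxes of side $R_{j-1}$, and of sum zero. Its dimension is less than $r^2$.

The maps that take block diagonal parts at the different scales are commuting orthogonal projections on the space of matrices. Their product is the corresponding map for the refinement. Consequently
$$\delta(X)^2\le\sum_{j=1}^J\delta_{R_j}(X)^2 .$$
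Finally, we split the range of $M_K$ into the lines spanned by the box indicators. For unitary $X$, this adds at most $\|M_K\|_2^2=n/K^2$ to $\delta(X)^2$. By Eq. 5.4,
$$\delta(U)^2+\delta(V)^2\le C(J+1)\,n/K^2\le C'\Lambda .$$

If $b<4$, we use the basis $g_p$ itself. Each $\xi$ lies in the support of a bounded number of the $\psi_\ell$, so $\|\Psi D-D\|_2^2\le C(n/K^2)\log K$, as required.

The reflection $p_2\mapsto-1-p_2$ permutes the boxes at every scale. By Eq. 5.1, conjugation permutes the subspaces in both cases. ∎

## VI. Optimization of the Loss

*Proof of the upper bounds in Theorem 1.* Apply Theorem 3(b) with block size $\lfloor b/2d\rfloor$, and join each subspace to its conjugate. The resulting subspaces are complexifications of real subspaces, and joining them does not increase $\delta$. Tensoring with $\mathbb R^d$ and choosing orthonormal bases gives an orthogonal $b$-block transform $T_0$.

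Constant matrices acting on the channels are block diagonal for $T_0$. By Eq. 3.1,
$$\delta(\mathrm{Op}(A))\le C_d\|A\|_*\Lambda^{1/2}.\tag{6.1}$$
Part (i) of the Lemma now gives $\mathcal L(T_0,\Sigma_A)=O(\Lambda)$ for regular $A$.

For $A=A_0(I+\varepsilon B)$, Eq. 2.3 gives
$$W_B\equiv\mathrm{Op}(A_0)^{-1}\mathrm{Op}(A)=I+\varepsilon\,\mathrm{Op}(B)+O(\varepsilon/N),$$
and the definition of the loss gives
$$\mathcal L(T,\Sigma_A)=\mathcal L\big(T\,\mathrm{Op}(A_0),\,W_BW_B^*\big).\tag{6.2}$$
For large $N$, the eigenvalues of $W_BW_B^*$ lie in $[1/2,2]$. Also $\delta(W_BW_B^*)\le C\varepsilon(\Lambda^{1/2}+\sqrt n/N)$, and $\Lambda\ge n/N$. Hence $T=T_0\,\mathrm{Op}(A_0)^{-1}$ has loss at most $C\varepsilon^2\Lambda$.

*Proof of the lower bound.* Six amplitudes suffice. With $E_{ij}$ the matrix units of order $d$, put $F_0=0$ and
$$F_1=E_{11},\qquad F_2=\sum_{i<d}(E_{i,i+1}+E_{i+1,i}),\qquad F_3=\cos(2\pi u)\,I,\qquad F_4=\sin(2\pi u)\,I,$$
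$$F_5=e^{2\pi iv}E_{12}+e^{-2\pi iv}E_{21}.$$
Only $F_5$ has a phase. It correlates one channel with a delayed copy of another.

Let $\kappa=1/\max_i\|F_i\|_*$ and $B_i=[(I+\varepsilon\kappa F_i)^{1/2}-I]/\varepsilon$. The binomial series shows that $B_i$ is an amplitude with $\|B_i\|_*\le1$. Since $B_i+B_i^*+\varepsilon B_iB_i^*=\kappa F_i$, Eq. 2.3 gives
$$W_{B_i}W_{B_i}^*=I+\varepsilon\kappa\,\mathrm{Op}(F_i)+O(\varepsilon/N).\tag{6.3}$$
For $i=0$ this is exactly $I$. For large $N$, all six matrices have their eigenvalues in $[1/2,3/2]$.

Fix any $b$-block transform $T$, and let $\mathcal L_{\max}$ be its largest loss at the six amplitudes $A_0(I+\varepsilon B_i)$. Apply part (ii) of the Lemma to $T\,\mathrm{Op}(A_0)$. By Eqs. 6.2 and 6.3, a single $b$-decomposition satisfies
$$\delta(\mathrm{Op}(F_i))\le C\big(\varepsilon^{-1}\mathcal L_{\max}^{1/2}+\sqrt n/N\big),\qquad i=1,\dots,5.$$

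The first coordinate vector is cyclic for $F_2$. Thus each $E_{ij}$ is a polynomial in $F_1$ and $F_2$, and this polynomial depends only on $i$, $j$ and $d$. Moreover,
$$U\otimes I=\mathrm{Op}(F_3)+i\,\mathrm{Op}(F_4),\qquad V\otimes I=\sum_{j=1}^d(I\otimes E_{j1})\,\mathrm{Op}(F_5)\,(I\otimes E_{2j}).$$
Equation 3.1 and Theorem 3(a), with $m=dn/N$, yield
$$\frac{d\Lambda}{450}\le\delta(U\otimes I)^2+\delta(V\otimes I)^2\le C\Big(\varepsilon^{-2}\mathcal L_{\max}+\frac n{N^2}\Big).\tag{6.4}$$
Since $\Lambda\ge n/N$, the last term is absorbed for large $N$. This proves Eq. 2.5. ∎

*Proof of the Corollary.* Part (i) follows from Theorem 2 and Pinsker's inequality. The first claim of part (ii) is Eq. 2.5 with $N=n$.

For the remaining claims, let $y_i$ be the eigenvalues of the true covariance relative to a nonsingular Gaussian competitor. The divergence is $\frac12\sum(y_i-1-\log y_i)$. The Hellinger affinity is $e^{-H}$, where
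$$H=\tfrac12\sum\log\frac{1+y_i}{2\sqrt{y_i}}.$$
If $H$ is bounded, the $y_i$ lie in a compact subset of $(0,\infty)$, and the divergence is at most a constant times $H$. The divergence is at least the loss in Eq. 2.4. So $H$ is bounded below when the loss is, and tends to infinity when the loss does. The total variation distance is at least $1-e^{-H}$. A singular competitor is at distance one. ∎

*Remarks:*

*A) Range of the lower bound*

Sections III, IV and the lower bound above do not use powers of two. They apply whenever $n/\tau$ and $1/\lambda_F$ are integers, and for all $1\le b\le N/2$.

*B) Edge effects*

Suppose that Priestley's process on $\mathbb Z$, with the same periodic amplitude, is observed for $0\le t<n$. Its covariance is obtained by replacing each $U^{k_1}V^{k_2}$ in the expansion of $\Sigma_A$ by the truncation of the corresponding operator on $\ell^2(\mathbb Z)$. This deletes at most $|k_2|h$ entries of modulus one. The covariance thus changes by $O(\sqrt h)$ in Hilbert–Schmidt norm, and it remains well conditioned.

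Since $h=(\tau/n)(n/N)\le\Lambda$, the transform $T_0$ still has loss $O(\Lambda)$. For $A_0=I$, the bracket in Eq. 6.4 gains a term $h$. The lower bound therefore persists whenever $(n/\tau)\log N/\log2b$ exceeds a constant depending on $d$.

*C) Complex demodulates of one channel*

Let $\{g_j\}$ be any orthonormal basis of $\mathbb C^n$. Let $\sigma_{t,j}^2$ and $\sigma_{f,j}^2$ be the second moments of $g_j$ in time and in signed frequency, about arbitrary centers. Then
$$\delta(U)^2+\delta(V)^2\le4\pi^2\sum_j\big(\sigma_{t,j}^2/\tau^2+\sigma_{f,j}^2/\lambda_F^2\big).$$
The summands are the two moments that control Riedel's taper bias. By Theorem 3(a), their average is at least a constant times $\log N/N$. A single taper attains $1/N$, but a complete set of uncorrelated demodulates cannot.

## VII. Discussion

With one channel, the spectrum is even in frequency, so a transform may fold $f$ onto $-f$. Only $U$ and $V+V^*$ must then be nearly block diagonal, and local cosines achieve this. A delay between two channels distinguishes $f$ from $-f$. It forces $V$ itself to be nearly block diagonal, and the winding number then has to be paid for. A block of dimension $b$ can pay for a range of scales whose logarithmic length is of order $\log b$. The full range has length of order $\log N$.

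The theorems concern transforms that are fixed across the class of spectra. This is the setting of a Whittle likelihood, where the data are transformed once and many spectra are compared. The factor $\varepsilon^2$ in Eq. 2.5 measures what prewhitening by an approximate spectrum can gain. A fixed accuracy changes only the constant, while a shrinking neighborhood can remove the loss. There is thus no conflict with asymptotic equivalence results that first localize with a pilot estimate (Butucea, Meister & Rohde (2024)). The lower bound also does not imply that Whittle point estimates are inconsistent.

We have not determined the best constants in Theorem 1, and we have not proved a lower bound to match Theorem 2. The construction of Section V uses an integer number of levels. It would be interesting to know whether, for $b=N^\gamma$, the optimal constant is a step function of $\gamma$.

## Appendix A: Spectra without Phase

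We prove Theorem 2, with $K$ and $a$ as in Section V. Choose a smooth real window $w$, supported in $[0,2]$, such that $w(2-s)=w(s)$ and $w(s)^2+w(s+1)^2=1$ on $[0,1]$. For $p_1\in\mathbb Z_{n/a}$ and $0\le p_2<a$, define
$$c_p(p_1a+t)=\sqrt{\frac2a}\;w\Big(\frac{t+1/2}a\Big)\cos\Big[\frac\pi a\Big(p_2+\frac12\Big)\Big(t+\frac{a+1}2\Big)\Big],\qquad0\le t<2a,$$
and let $c_p$ vanish elsewhere. These vectors form an orthonormal basis of $\mathbb R^n$ (Princen & Bradley (1986), Coifman & Meyer (1991)).

Let $X$ be $U$ or $V+V^*$. Let $x_p$ be $e^{2\pi ip_1a/\tau}$ in the first case and $2\cos(\pi(p_2+\frac12)/K)$ in the second. Both $a/\tau$ and $h/a$ are at most $1/K$. Hence $(X-x_p)c_p$ is a sum of two terms
$$a^{-1/2}\,\tilde w_\pm(t/a)\,e^{\pm i\pi(p_2+1/2)t/a},$$
where the $\tilde w_\pm$ are supported in $[-1,3]$ and have $C^2$ norm $O(1/K)$.

For $F$ supported in a fixed interval, two summations by parts give
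$$\Big|\frac1a\sum_tF(t/a)\,e^{i\pi\nu t/a}\Big|\le\frac{C\|F\|_{C^2}}{(1+\operatorname{dist}(\nu,2a\mathbb Z))^2}.$$
In the inner product with $c_{p'}$, the frequencies are $\nu=\pm(p_2-p_2')$ and $\nu=\pm(p_2+p_2'+1)$. Each is at distance at least $|p_2-p_2'|$ from $2a\mathbb Z$. Therefore, for $p\ne p'$,
$$|\langle c_{p'},Xc_p\rangle|\le\frac C{K\,(1+|p_2-p_2'|)^2},\tag{A1}$$
and the entry vanishes unless $p_1$ and $p_1'$ are within cyclic distance two.

Group the indices into $R\times R$ boxes, where $R$ is the largest power of two with $dR^2\le b$. Then $R\le K$. At most $n(|y_1|+|y_2|)/R$ pairs with offset $y$ lie in different boxes. Equation A1 gives
$$\delta(U)^2+\delta(V+V^*)^2\le\frac{Cn}{NR}.\tag{A2}$$
We tensor the blocks with $\mathbb R^d$.

If $S$ is real, then $S(u,-v)=S(u,v)$. So $\mathrm{Op}(S)$ is a series in the matrices $U^{k_1}(V^{k_2}+V^{-k_2})$, with matrix coefficients acting on the channels. Now $V^k+V^{-k}$ is twice the $k$th Chebyshev polynomial of $(V+V^*)/2$. That polynomial has Lipschitz constant $k^2$ on $[-1,1]$.

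For Hermitian matrices with spectra in $[-1,1]$, expansion in the two eigenbases shows that $\|f(X)-f(X')\|_2\le\operatorname{Lip}(f)\,\|X-X'\|_2$. Applying this to $(V+V^*)/2$ and its block diagonal part gives $\delta(V^k+V^{-k})\le k^2\,\delta(V+V^*)$.

By Eqs. 3.1 and A2, $\delta(\mathrm{Op}(S))^2=O(n/(NR))$. Equation 2.3 gives $\Sigma_A=\mathrm{Op}(S)+O(1/N)$, which adds only $O(n/N^2)$ to this bound. Since $R$ is of order $\sqrt{b/d}$, part (i) of the Lemma completes the proof. ∎
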